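# The Price of Learning Feature Weights in Gaussian Mixture Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-weighted variants of $k$-means search for a metric and a partition together, often at no extra cost per iteration. We ask what it costs to find the clusters when good weights exist but are unknown. We study mixtures of $k\le p/2$ Gaussians in $\mathbb R^p$, with proportions at least $1/(2k)$ and a shared unknown diagonal covariance, that some weighting separates by $\Delta\ge\log^9p$ noise standard deviations. We give an algorithm that clusters every such mixture, with high probability, using time and samples
$$p^{\,O\left(1+\frac{\log k}{\sqrt{\log p}+\log\Delta}\right)}.$$
No sparsity is assumed. Whenever the exponent exceeds an absolute constant, we prove that it is optimal up to a constant factor among statistical query algorithms. At separation $\log^9p$, the complexity in that model is therefore $\mathrm{poly}(p)\,k^{\Theta(\sqrt{\log p})}$. The algorithm certifies the noise level of a feature by comparing two power means.

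## 1 Introduction

Euclidean distance is a poor guide to cluster structure when features are irrelevant or have different noise levels. A standard remedy is to use the weighted norm $\|y\|_w^2=\sum_lw_ly_l^2$ and learn $w$ from the data (Huang et al., 2005; Jing et al., 2007; Witten and Tibshirani, 2010). Chakraborty et al. (2020) observed that such methods break down when the number of clusters $k$ is large. Their entropy weighted power $k$-means (EWP) combines learned weights with the annealing of Xu and Lange (2019), at the per-iteration cost of Lloyd's algorithm. They prove that its global minimizer is consistent, and they report accurate recovery of up to 500 Gaussian clusters. This leaves a basic question open. *If some weighting separates the clusters, how much work does it take to find them without being told the weighting?*

For Gaussian mixtures with proportions at least $1/\mathrm{poly}(k)$, the neighboring cases are better understood. If the noise levels are known, polynomial time suffices at separation $(\log k)^{1/2+\varepsilon}$ (Liu and Li, 2022; see also Diakonikolas and Kane, 2024). If the covariance is unknown but bounded, sum-of-squares methods handle separation $k^\varepsilon$ at cost $(pk)^{O(1/\varepsilon)}$ (Hopkins and Li, 2018; Kothari et al., 2018; Steurer and Tiegel, 2021). Diakonikolas et al. (2023) give statistical query evidence that this exponent cannot be improved. For an arbitrary shared covariance, Anderson et al. (2024) need $p^{O(\log k)}f(k)$ samples for a function $f$, and Diakonikolas et al. (2025) prove a $p^{\Omega(\log k)}$ statistical query lower bound.

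Unknown feature weights correspond to an unknown *diagonal* covariance. The lower bounds above rely on hidden rotations and do not apply to this case. To our knowledge, the best available upper bound is the one for bounded covariances, whose exponent is at best of order $\log k/\log\Delta$. Our contributions, for the Gaussian model of Section 2.1 with proportions at least $1/K\ge1/p$, are as follows.

- We cluster at cost $p^{O(1+\log K/(\sqrt{\log p}+\log\Delta))}$ whenever $\Delta\ge\log^9p$ (Theorem 5). This is polynomial for all $K\le e^{O(\sqrt{\log p})}$.
- We prove a matching statistical query lower bound, with $K=2k$, whenever $\log k\ge100(\sqrt{\log p}+\log\Delta)$ (Theorem 7).
- We show how to certify the noise levels of many features in any sufficiently large set, with no separation assumption (Theorem 4).

For example, take $K=2k=p$ and $\Delta=\log^9p$. The logarithm of the cost is $O(\log p)$ when the weights are known. With unknown weights, the earlier bound is $(\log p)^{2-o(1)}$, and the statistical query answer is $\Theta((\log p)^{3/2})$.

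After some background, Section 2 formulates the problem and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 discusses the limitations of both.

**Power means.** For a probability vector $\pi$, the power mean $(\sum_j\pi_j|y_j|^r)^{1/r}$ approaches $\max_j|y_j|$ as $r$ grows. If all $\pi_j\ge1/K$, it has nearly stopped growing once $r\gg\log K$. The power mean of a Gaussian instead grows by a factor of about $\sqrt2$ whenever $r$ doubles. This contrast underlies the observation of Buhai and Steurer (2023) that such a mixture cannot match many Gaussian moments. We use it to measure how much noise remains in a feature.

**Statistical queries.** A statistical query algorithm sees the data only through approximate expectations (Kearns, 1998). We allow queries on pairs (Feldman and Ghazi, 2017). The algorithm submits a function $f$ and receives $\mathbb Ef(X,X')$, for independent observations $X,X'$, up to an adversarial error bounded by a *tolerance*. We admit every $f$ with second moment at most one under the standard Gaussian, which includes every $f$ with $|f|\le1$.

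## 2 Clustering with Unknown Feature Weights

**A motivating example.** The following heuristic explains the square root. Suppose that about $1/\epsilon$ features are relevant, and that the centroids account for a fraction $\epsilon$ of the variance of each. The $k$ centroids can imitate about $\log k$ Gaussian moments, so testing one feature at a time takes about $\epsilon^{-\log k}$ samples. They can also make any $t\approx\log k/\log(1/\epsilon)$ features look independent, so a joint search takes about $p^t$ steps. The two costs balance at $\log(1/\epsilon)=\sqrt{\log p}$, where both equal $k^{\sqrt{\log p}}$.

### 2.1 Problem Formulation

Observations are independent draws from
$$\sum_{j=1}^k\pi_j\,\mathcal N\big(\theta_j,\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\big),\qquad\sigma_l>0.\tag{1}$$
The algorithm is told only the numbers $K$ and $\Delta$ in the following assumptions.

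- **A1.** Every $\pi_j\ge1/K$, where $2\le K\le p$.
- **A2.** Some $w$ in the probability simplex satisfies $\|\theta_j-\theta_{j'}\|_w^2\ge\Delta^2\max_lw_l\sigma_l^2$ for all $j\ne j'$.

Since $w_l/\max_iw_i\sigma_i^2\le\sigma_l^{-2}$, the best weights are $w_l\propto\sigma_l^{-2}$. Thus A2 is equivalent to $\sum_l(\theta_{jl}-\theta_{j'l})^2/\sigma_l^2\ge\Delta^2$. The goal is a *same-cluster test*, which decides whether two fresh observations come from the same component.

We write $L=\log p$ and let $m$ be the least even integer with $m\ge2\log_2K+\sqrt L$. Throughout, $p$ exceeds an absolute constant, implied constants are absolute, and $Z$ is an independent standard normal. In particular,
$$K^2\le2^m,\qquad\sqrt L\le m\le4L.$$
*Cost* counts samples and real-number operations, including those needed to evaluate the output. An event is *negligible* if its probability is $e^{-\Omega(L^4)}$. This bound survives multiplication by $p^{O(m)}=e^{O(L^2)}$, both in union bounds and in expectations.

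**Intuition.** The more accurately noise levels are known, the cheaper clustering becomes. The obstacle is that every feature may carry a strong signal from a few clusters, which masks its noise level. We therefore use other features to reweight the clusters until the feature of interest is nearly constant across them. Larger sets of features allow more accurate certificates, and this accuracy offsets the cost of clustering in a larger dimension.

### 2.2 The Algorithm

Theorem 1 supplies numbers $g_l\in[\sigma_l\sqrt L,\,12\sigma_l\sqrt L]$. Like Liu and Li (2022), we work with differences of independent observations:
$$Y_l=(X_l-X_l')/(\sqrt2\,g_lL^{3/2}).$$
The *type* of a pair is the pair $c=(j,j')$ of its components. There are at most $2^m$ types, each of probability $\pi_c\ge2^{-m}$. Write $\mathbb P_c$ and $\mathbb E_c$ for conditioning on the type. Under $\mathbb P_c$ the coordinates are independent, with
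$$Y_l\sim\mathcal N(\delta_{cl},v_l),\qquad v_l\le L^{-4}.$$
If $j=j'$, then $\delta_c=0$. Otherwise A2 gives $\|\delta_c\|\ge\Delta/(17L^2)$. Put $s_{cl}=\sin\delta_{cl}$ and $s_{c,A}=(s_{cl})_{l\in A}$.

We remove noise by deconvolving with a trial variance, in the spirit of Lindsay (1989). For a trigonometric polynomial $f(y)=\sum_nf_ne^{\mathrm iny}$, let $H_uf(y)=\sum_ne^{un^2/2}f_ne^{\mathrm iny}$. Then
$$\mathbb E_c\,H_uf(Y_l)=\mathbb Ef\big(\delta_{cl}+\sqrt{v_l-u}\,Z\big),\qquad0\le u\le v_l.\tag{2}$$
Summing Fourier coefficients also gives
$$\big|H_u(\eta^2+\sin^2)^{q/2}\big|\le2\qquad\text{for even }q=O(L),\ 0\le\eta\le1/L,\ 0\le u\le L^{-4}.\tag{3}$$

> **Algorithm 1.**
>
> 1. Compute the scales $g_l$ (Theorem 1).
> 2. If $\log\Delta\ge\sqrt L$, set $R=\sqrt\Delta$, form one group of all features with $u=0$ and $\epsilon=1$, and go to step 4.
> 3. Otherwise set $R=L^5$ and $A=\{1,\dots,p\}$. While $|A|\ge L^{\sqrt L}$, apply Theorem 4 to $A$. Make its output $A'$ a group, with the certified $u$ and $\epsilon$, and remove $A'$ from $A$. Any remaining features form a last group with $u=0$ and $\epsilon=1$.
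> 4. For each group, build the statistic $\hat n$ of Theorem 2.
> 5. Declare a pair *different* if $\|Y\|_\infty>1/2$ or some $\hat n>30R$, and *same* otherwise.

## 3 Theoretical Properties

Theorems 1–4 use only A1. Every expectation is estimated by an average over fresh pairs. By Chebyshev's inequality, the sample size needed is polynomial in the second moment, the inverse accuracy and the inverse failure probability. We choose these sizes so that all estimates succeed together with probability $1-O(1/p)$. A run that exceeds its stated cost is stopped.

**Theorem 1.** *Draw $p^{10}$ observations. Let $g_l$ be the gap between the largest and the $\lceil p^9/2\rceil$-th largest value of feature $l$. With probability $1-O(1/p)$, we have $\sigma_l\sqrt L\le g_l\le12\sigma_l\sqrt L$ for all $l$.*

*Proof.* Measure feature $l$ from $\max_j\theta_{jl}$, in units of $\sigma_l\sqrt L$. Gaussian tail bounds and Chernoff bounds give the following with probability $1-O(p^{-2})$.

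- All noise terms have absolute value at most 6.
- At least $\lceil p^9/2\rceil$ observations come from a component attaining the maximum.
- Some observation exceeds 3, since each does so with probability at least $p^{-6}$.
- Fewer than $p^9/2$ observations exceed 2, since each does so with probability at most $p^{-2}$.

The two order statistics then lie in $[3,6]$ and $[-6,2]$. ∎

The next result converts knowledge of the noise levels into an estimate of distance. Splitting features into independent blocks is a standard device for product mixtures (Chaudhuri and Rao, 2008). Step 3 adapts the iterated projections of Liu and Li (2022) to noise that is only partly removed.

**Theorem 2.** *Let $A$ be a set of features, $R\ge L^5$ and $0<\epsilon\le1$. Suppose we are given $u_l\in[0,v_l]$ with $v_l-u_l\le\epsilon$ for all $l\in A$. At cost*
$$p^{O(1)}|A|^{O(m/\log(R/\epsilon))},$$
*and with probability $1-O(1/p)$, we can construct a function $\hat n\ge R$ of $(Y_l)_{l\in A}$ with the following property. For each type $c$, it lies within a factor 30 of $\max(R,\|s_{c,A}\|)$ outside a $\mathbb P_c$-negligible event.*

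*Proof.* If $R\ge\sqrt p$, take $\hat n=R$. Otherwise, for $l\in A$, put
$$S_l=e^{u_l/2}\sin Y_l,\qquad a_{cl}=\mathbb E_cS_l=e^{-(v_l-u_l)/2}s_{cl},\qquad n_c=\max(R,\|a_c\|).$$
It suffices to obtain $n_c/26\le\hat n\le12n_c$.

*Step 1: blocks.* Let $J\le L$ be the least integer with $2^JR\ge\sqrt p$. Set $b=Jm$ and $h=bL^2=o(R)$. Assign each feature of $A$ independently and uniformly to one of $b$ blocks. For a block $B$, let $\xi_B=\sqrt b\,(S_l)_{l\in B}$ and $a_{c,B}=\mathbb E_c\xi_B$.

Since $|a_{cl}|\le1$, Hoeffding's inequality shows that, outside a negligible set of assignments,
$$|\langle a_{c,B},a_{c',B}\rangle-\langle a_c,a_{c'}\rangle|\le h\|a_{c'}\|\quad\text{for all }c,c',B.$$
Fix such an assignment. In particular, $\|a_{c,B}\|\le n_c+h$.

For each fixed vector $f$, Hoeffding's inequality also gives $|\langle f,\xi_B-a_{c,B}\rangle|\le L^2\sqrt b\,\|f\|$ outside a $\mathbb P_c$-negligible event. Hence, for a fixed tensor $\mathcal E$ and distinct blocks $B_1,\dots,B_m$, the following hold outside such an event:
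$$|\langle\xi_B,a_{c',B}\rangle-\langle a_c,a_{c'}\rangle|\le2hn_{c'},\qquad\Big|\Big\langle\mathcal E,\bigotimes_{q\le m}\xi_{B_q}\Big\rangle\Big|\le\|\mathcal E\|_F(n_c+2h)^m.\tag{4}$$
For the second bound, contract one block at a time. At each step, apply the vector bound to the at most $p^m$ rows of the current tensor, which is independent of the next block.

*Step 2: successive halving.* Put $\rho_i=2^{J-i}R$ and $\hat n_0=\rho_0$. Stage $i=0,\dots,J-1$ takes $m$ unused blocks $B_1,\dots,B_m$. Given the type, these are independent of $\hat n_i$. With $z_c=n_c(\mathbb E_c\hat n_i^{-m})^{1/m}$, define
$$T=\mathbb E\Big[\hat n_i^{-m}\bigotimes_q\xi_{B_q}\Big]=\sum_c\pi_cz_c^m\bigotimes_q\frac{a_{c,B_q}}{n_c}.$$
Step 3 will provide $\hat T$ with $\|\hat T-T\|_F\le100^{-m}$. Let $\Psi=\langle\hat T,\bigotimes_q\xi_{B_q}\rangle$. Set $\hat n_{i+1}=\hat n_i/2$ if $\Psi<(\hat n_i/3)^m$, and $\hat n_{i+1}=\hat n_i$ otherwise. Thus $\hat n_i\ge\rho_i\ge R$ always.

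We prove by induction that at stage $i$, for every $c$,
$$z_c^m\le(i+1)2^m,\qquad n_c/26\le\hat n_i\le\max(\rho_i,12n_c).\tag{5}$$
Here and in the rest of this step, inequalities between random variables hold outside a $\mathbb P_c$-negligible event. The case $i=0$ is clear, and the case $i=J$ is the desired conclusion.

Assume (5). Then every $z_c\le3$, because $m\ge\sqrt L$. By (4), $\Psi\le(4n_c)^m$. So $\hat n_i$ is halved whenever it exceeds $12n_c$, which preserves its upper bound.

If $n_c\le\rho_i$, then $\hat n_{i+1}\ge n_c/2$ always, and the other two bounds follow. Suppose instead that $n_c>\rho_i$. Then $n_c=\|a_c\|$, and (5) gives $z_c\ge1/13$. We bound the contributions to $\Psi$ using (4).

- Type $c$ contributes at least $2^{-m}z_c^m(n_c-2h)^m\ge(0.49z_cn_c)^m$.
- For another type $c'$, the $m$ factors $\langle\xi_{B_q},a_{c',B_q}\rangle/n_{c'}$ lie within $2h$ of a common number. As $m$ is even, their product is either nonnegative or at most $(4h)^m$ in absolute value. These types together contribute at least $-(12h)^m$.
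- The error $\hat T-T$ contributes at most $(0.14z_cn_c)^m$ in absolute value.

Therefore $\Psi\ge(z_cn_c/3)^m$, and halving occurs only if $\hat n_i>z_cn_c\ge n_c/13$. This preserves the lower bound on $\hat n_i$.

It remains to bound the new value of $z_c$. If $z_c\le1$, that value is at most 2. If $z_c>1$, halving occurs only when $n_c/\hat n_i<1$, so $z_c^m$ increases by at most $2^m-1$ plus a negligible amount. This proves (5).

*Step 3: estimating $T$.* Put $\nu_c=\max(\rho_i,n_c)$ and $x_{cq}=a_{c,B_q}/\nu_c$, so that $\|x_{cq}\|\le2$. By (5),
$$\mathbb E_c(\nu_c/\hat n_i)^r=e^{\pm O(m)}\qquad(0\le r\le4m).\tag{6}$$
Let $Q_q$ be the matrix indexed by $B_q$ with off-diagonal entries $bS_lS_{l'}$ and diagonal entries $bH_{u_l}\sin^2(Y_l)$. By (2),
$$\mathbb E_cQ_q=\nu_c^2(x_{cq}x_{cq}^\top+D_{cq}),$$
where $D_{cq}$ is diagonal with entries $b\nu_c^{-2}\operatorname{Var}\sin(\delta_{cl}+\sqrt{v_l-u_l}\,Z)\in[0,\epsilon/R]$. For $r\le m$, it follows that
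$$M_r:=\mathbb E\Big[\hat n_i^{-2r}\bigotimes_{q\le r}Q_q\Big]=\sum_c\lambda_{cr}\bigotimes_{q\le r}(x_{cq}x_{cq}^\top+D_{cq}),\qquad\lambda_{cr}=e^{\pm O(m)}.$$

Let $\tau=e^{-Cm}$ for a large constant $C$, and expand the products. For a suitable $t=O(1+m/\log(R/\epsilon))$, the terms with more than $t$ factors $D_{cq}$ have total operator norm at most $e^{O(m)}(\epsilon/R)^t\le\tau$. The other terms have total rank at most $4^m|A|^t$.

Starting from $V_0=\mathbb R$, estimate the compression of $M_r$ to $V_{r-1}\otimes\mathbb R^{B_r}$ within $\tau$ in operator norm. Let $V_r$ be spanned by the eigenvectors of the estimate whose eigenvalues exceed $2\tau$. The rank bound gives $\dim V_r\le4^m|A|^t$.

Let $\chi_{cr}=\bigotimes_{q\le r}x_{cq}$. We have $M_r\succeq\lambda_{cr}\chi_{cr}\chi_{cr}^\top$, while the quadratic form of $M_r$ is at most $3\tau$ on unit vectors of the discarded subspace. Consequently,
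$$\operatorname{dist}(\chi_{cr},V_r)\le2\operatorname{dist}(\chi_{c,r-1},V_{r-1})+e^{O(m)}\sqrt\tau.$$
Together with (6), this gives $\operatorname{dist}(T,V_m)\le e^{O(m)}\sqrt\tau\le100^{-m}/2$ for large $C$. We obtain $\hat T$ by estimating the coordinates of the projection of $T$ onto $V_m$.

No full tensor is stored. If the columns of $U_r$ are the retained eigenvectors, the required projections are computed by the recursions $y\mapsto U_r^\top(y\otimes\xi_{B_r})$ and $F\mapsto U_r^\top(F\otimes Q_r)U_r$.

Finally, we check that each estimated entry has second moment $e^{O(m)}$. For $\hat T$, this follows from (6) and $\mathbb E_c\xi_B\xi_B^\top\preceq5\nu_c^2I$. For $M_r$, put $\Xi_q=Q_q-\mathbb E_cQ_q$. Expand its off-diagonal entries in the independent bounded variables $S_l-a_{cl}$, and treat the diagonal separately. This gives, for every matrix $F$,
$$\mathbb E_c\langle F,\Xi_q\rangle^2=O\big(b^2(1+\|a_c\|^2)\big)\|F\|_F^2=O(\nu_c^4)\|F\|_F^2.$$
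For unit tensors $y,y'$, expand $\langle y,(\bigotimes_{q\le r}Q_q)y'\rangle$ according to the set $I$ of positions at which $\Xi_q$ is chosen. Each term equals $\langle F_I,\bigotimes_{q\in I}\Xi_q\rangle$. The matrix $F_I$ is a partial trace of a rank-one matrix, so
$$\|F_I\|_F\le\prod_{q\notin I}\|\mathbb E_cQ_q\|\le(5\nu_c^2)^{r-|I|}.$$
By independence of the blocks, each of the $2^r$ terms has $L^2$ norm at most $e^{O(m)}\nu_c^{2r}$. Now apply (6). ∎

We next show that the gap between two power means measures the remaining noise. The reweighted proportions below may be very small. A quadratic relation between them takes the place of a lower bound.

**Theorem 3.** *Let $r$ be even, with $\sqrt L\le r=O(L)$. Let $\pi^{(1)},\pi^{(2)}$ be probability vectors on the types such that $\pi_c^{(2)}\le1.1^{2r}(\pi_c^{(1)})^2$ for all $c$. Fix a feature $l$ and $u\in[0,v_l]$, put $\omega=v_l-u$, and define, for $i=1,2$,*
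$$\mathcal M_i=\Big(\sum_c\pi_c^{(i)}\,\mathbb E\sin^{ir}(\delta_{cl}+\sqrt\omega Z)\Big)^{1/(ir)},\qquad\mathcal S_i=\Big(\sum_c\pi_c^{(i)}s_{cl}^{ir}\Big)^{1/(ir)}.$$
*Then*
$$\tfrac16\sqrt{r\omega}-2.2\,\mathcal S_1\le\mathcal M_2-1.1\,\mathcal M_1\le3\sqrt{r\omega},\qquad\sqrt{\omega/2}\le\mathcal M_1\le\mathcal S_1+\sqrt{r\omega}.$$

*Proof.* The hypothesis gives $\mathcal S_2^{2r}\le1.1^{2r}(\sum_c\pi_c^{(1)}s_{cl}^r)^2$, so $\mathcal S_2\le1.1\,\mathcal S_1$. Since sine is 1-Lipschitz and $\|Z\|_q\le\sqrt q$, Minkowski's inequality gives $|\mathcal M_i-\mathcal S_i|\le\sqrt{ir\omega}$. Both upper bounds follow.

Since $|\sin|$ is even and subadditive, we also have $\big|\mathcal M_i-\|\sin(\sqrt\omega Z)\|_{ir}\big|\le\mathcal S_i$. Using $|\sin x-x|\le|x|^3/6$, the bound $r\omega=o(1)$ and Stirling's formula,
$$\|\sin(\sqrt\omega Z)\|_{ir}=(1+o(1))\sqrt{ir\omega/e}.$$
The first lower bound follows because $(\sqrt2-1.1)/\sqrt e>1/6$.

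Finally, $\mathbb E\sin^2(\delta+\sqrt\omega Z)\ge(1-e^{-2\omega})/2\ge\omega/2$ for every $\delta$. The power mean inequality gives $\mathcal M_1^2\ge\omega/2$. ∎

To apply Theorem 3 we need reweightings that make $\mathcal S_1$ small. We obtain them from a random set of features of random size, by a pigeonhole argument reminiscent of correlation rounding (Raghavendra and Tan, 2012).

**Theorem 4.** *There is an absolute constant $\beta>0$ such that the following holds. Let $A$ be any set of $d\ge L^{\sqrt L}$ features. At cost $e^{O(m\sqrt L)}$, and with probability at least $1-L^{-5}$, we can find $A'\subseteq A$ with $|A'|\ge d/\sqrt L$, and numbers $u_l\in[0,v_l]$ with*
$$v_l-u_l\le\epsilon:=d^{-\beta/\sqrt L}\qquad(l\in A').$$

*Proof.* Set
$$R=d^{1/8},\qquad\eta=d^{-1/\sqrt L}\in[e^{-\sqrt L},1/L],\qquad t=\lceil20m/\log d\rceil=o(\sqrt L).$$

*Step 1: downweighting distant pairs.* Split $A$ into $A_1,A_2$ by fair coins, and put $n_c=\max(R,\|s_{c,A_1}\|)$. Outside a negligible event, Hoeffding's inequality gives $|A_2|\ge d/3$ and $\|s_{c,A_2}\|^2\le\|s_{c,A_1}\|^2+L^2\|s_{c,A}\|$ for all $c$. The latter implies
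$$\|s_{c,A_2}\|\le2n_c.\tag{7}$$
Apply Theorem 2 to $A_1$ with this $R$, with $u=0$ and with accuracy parameter 1. Its cost is $p^{O(1)}$. Put $W=R/\hat n\le1$ and $\zeta_c=R/n_c\in[p^{-1/2},1]$. Then
$$\mathbb E_cW^q=\zeta_c^qe^{\pm O(m)}\qquad(q=m,2m).$$
Moreover, $\zeta_c=1$ for the types $c=(j,j)$.

*Step 2: pilot estimates.* Let $\pi^{(0)}$ be the probability vector proportional to $\pi_c\mathbb E_cW^m$. Then $\pi_c^{(0)}\le(C\zeta_c)^m$ for a constant $C$. Types with $\zeta_c\ge1/(4C)$ have $n_c\le4CR$. Each other type has $\pi_c^{(0)}n_c^2\le16C^2R^24^{-m}$. Hence $\sum_c\pi_c^{(0)}n_c^2=O(R^2)$.

Let $\bar s_l=\sum_c\pi_c^{(0)}s_{cl}^2$, and call $l\in A_2$ *clean* if $\bar s_l\le d^{-1/4}$. By (7), $\sum_{l\in A_2}\bar s_l=O(d^{1/4})$. So all but $O(\sqrt d)$ features of $A_2$ are clean, although we do not know which. Estimate
$$\frac{\mathbb E[W^m\cos2Y_l]}{\mathbb EW^m}=e^{-2v_l}(1-2\bar s_l)$$
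within $d^{-1/4}$, obtaining $y_l$. Let $\tilde u_l$ be $-\frac12\log y_l-2d^{-1/4}$ clipped to $[0,L^{-4}]$, or $0$ if $y_l\le0$. For clean $l$, we have $0\le v_l-\tilde u_l\le3d^{-1/4}$.

*Step 3: choosing the reweighting.* Let $\phi(y)=(\eta^2+\sin^2y)^{1/2}$. For $F\subseteq A_2$, define
$$\gamma_c(F)=\zeta_c\prod_{l\in F}\phi(\delta_{cl}),\qquad\Gamma(F)=\max_c\gamma_c(F).$$
Then $\Gamma(\emptyset)=1$ and $\Gamma(F)\ge\eta^{|F|}$. Say that $F$ *exposes* $l\in A_2\setminus F$ if $\Gamma(F\cup\{l\})\le\sqrt\eta\,\Gamma(F)$.

Draw $t$ features from $A_2$ uniformly without replacement, and let $F_i$ consist of the first $i$. If $\zeta_c<\eta^t$, then $\gamma_c(F_t)\le2^{t/2}\eta^t\le\eta^{t/2}$. Otherwise (7) shows that at most $4R^2\eta^{-2t-2}=d^{1/4+o(1)}$ features of $A_2$ have $|s_{cl}|>\eta$. The probability that more than $t/4$ draws fall among them is at most $2^td^{-t/8}\le e^{-2m}$. Outside this event,
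$$\gamma_c(F_t)\le2^{t/2}\eta^{3t/4}\le\eta^{t/2}.$$
A union bound over types gives $\Gamma(F_t)\le\eta^{t/2}$ with probability at least $1/2$. In that case, some $F_i$ with $i<t$ exposes the next feature drawn.

Now choose a size uniformly in $\{0,\dots,t-1\}$, and a uniform set $F$ of that size. The expected fraction of $A_2\setminus F$ that it exposes is at least $1/(2t)$. With probability at least $1/(4t)$, it therefore exposes at least
$$(d/3-t)/(4t)\ge d/\sqrt L$$
features. Draw $\lceil L^2\rceil$ such sets independently. Except with probability $O(1/p+L^3/\sqrt d)$, one of them exposes this many features, and all of them consist of clean features. Assume both from now on.

For each set $F$ drawn, and for $q=m,2m$, let
$$G_q=W^q\prod_{l\in F}(H_{\tilde u_l}\phi^q)(Y_l).$$
The function $\phi$ is 1-Lipschitz and at least $\eta$. By (2) and Minkowski's inequality, the factor for $l$ has conditional mean $\phi(\delta_{cl})^q(1\pm L^{-3})^q$, since $\sqrt{3q}\,d^{-1/8}/\eta\le L^{-3}$. Conditional independence then gives $\mathbb E_cG_q=\gamma_c(F)^qe^{\pm O(m)}$.

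Let $\pi^{(i)}$ be the probability vector proportional to $\pi_c\mathbb E_cG_{im}$. We have shown that
$$\pi_c^{(i)}=\big(\gamma_c(F)/\Gamma(F)\big)^{im}e^{\pm O(m)}\qquad(i=1,2).$$
Hence Theorem 3 applies with $r=C_1m$, for an absolute integer $C_1\ge1$.

Put $\kappa=\eta^{1/(4C_1)}=o(1)$. If $F$ exposes $l$, then $\gamma_c(F)|s_{cl}|\le\sqrt\eta\,\Gamma(F)$ for all $c$. Therefore
$$\mathcal S_1^r\le\sum_c\pi_c^{(1)}|s_{cl}|^m\le e^{O(m)}\eta^{m/2}\le\eta^{m/4},\qquad\text{that is,}\quad\mathcal S_1\le\kappa.\tag{8}$$

*Step 4: certification.* For $l\in A_2\setminus F$ and $u\in[0,v_l]$, conditional independence and (2) give
$$\mathcal M_i^{ir}=\frac{\mathbb E\big[G_{im}\,H_u\sin^{ir}(Y_l)\big]}{\mathbb EG_{im}}.$$
By (3), the integrands are bounded by $2^{t+1}$. The denominator is at least $\eta^{2mt}e^{-O(m)}=e^{-O(m\sqrt L)}$. We can therefore estimate the ratio within $\kappa^{2r}=\eta^{m/2}$ at cost $e^{O(m\sqrt L)}$. Taking positive parts and roots gives estimates with $|\hat{\mathcal M}_i-\mathcal M_i|\le\kappa$.

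For each $F$ and $l$, start at $u=0$ and perform the following update $\lceil L\rceil$ times:
$$u\leftarrow u+\frac{\big(\hat{\mathcal M}_2-1.1\,\hat{\mathcal M}_1-2.1\kappa\big)_+^2}{9r}.$$
Accept $(l,u)$ if $\hat{\mathcal M}_1\le79\kappa$ at the final $u$.

The bracket is at most $\mathcal M_2-1.1\,\mathcal M_1\le3\sqrt{r\omega}$, so $u$ never exceeds $v_l$. Acceptance therefore implies $\omega\le2(80\kappa)^2\le\kappa$, whether or not $l$ is exposed.

If $l$ is exposed, Theorem 3 and (8) show that the bracket is at least $\sqrt{r\omega}/6-6.4\kappa$. As long as $\sqrt{r\omega}\ge77\kappa$, each update thus multiplies $\omega$ by at most $1-1/1296$. Initially $r\omega\le1$, and $\kappa\ge e^{-\sqrt L}$, so the updates end with $\sqrt{r\omega}\le77\kappa$. Then $\mathcal M_1\le78\kappa$, and $l$ is accepted.

Take $A'$ to be the accepted features and $\beta=1/(4C_1)$. ∎

These results combine to give the upper bound.

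**Theorem 5.** *Assume model (1), A1 and A2, with $\Delta\ge\log^9p$. Algorithm 1 has cost*
$$p^{\,O\left(1+\frac{\log K}{\sqrt{\log p}+\log\Delta}\right)}.$$
*With probability $1-o(1)$, it returns a same-cluster test whose error probability is $e^{-\Omega(\log^4p)}$ for every pair of components.*

*Proof.* Each pass through the loop in step 3 removes at least a fraction $L^{-1/2}$ of $A$, so there are at most $L^2$ groups. All calls to Theorems 1, 2 and 4 therefore succeed with probability $1-o(1)$.

If $\log\Delta\ge\sqrt L$, the single group costs $p^{O(1+m/\log\Delta)}=p^{O(1+\log K/\log\Delta)}$. Otherwise, a group certified from a set of size $d$ has $\log(R/\epsilon)\ge\beta\log d/\sqrt L$. The last group has size at most $L^{\sqrt L}$ and $\log R=5\log L$. For either kind of group, Theorem 2 costs $e^{O(m\sqrt L)}=p^{O(1+\log K/\sqrt L)}$, as does Theorem 4. These two cases give the stated bound.

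We now check the test, ignoring negligible events. For a pair from one component, $\delta_c=0$, so $\|Y\|_\infty\le1/2$ and every $\hat n\le30R$.

For a pair from different components, $\|\delta_c\|_\infty>1$ implies $\|Y\|_\infty>1/2$. If instead $\|\delta_c\|_\infty\le1$, then $\|s_c\|\ge\|\delta_c\|\sin1\ge\Delta/(21L^2)$. Some group $A$ then has
$$\|s_{c,A}\|\ge\Delta/(21L^3)>900R,$$
so its statistic exceeds $30R$. ∎

By a union bound, the test partitions any $e^{L^3}$ or fewer fresh observations exactly, with probability $1-o(1)$. The centroids and the weights $w_l\propto\sigma_l^{-2}$ can then be estimated from these observations as if their labels were known.

## 4 A Matching Lower Bound

Let $k\le p/2$ and $\Delta\ge1$. In this section,
$$t=\Big\lfloor\frac{\log k}{100(\sqrt L+\log\Delta)}\Big\rfloor,\qquad q=\Big\lfloor\frac{\log k}{50}\Big\rfloor,\qquad\epsilon=e^{-\sqrt L},\qquad N=\lceil\Delta^2/\epsilon\rceil.$$
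We assume $t\ge1$. Then $t\le\min(q,N)$, $q\ge2$ and $N^t\le k^{1/50}$.

Hiding a moment-matching mixture in Gaussian noise is due to Diakonikolas et al. (2017). Matching moments by reweighting random Gaussian points follows Diakonikolas et al. (2023). A diagonal covariance forces us to hide the mixture in a set of coordinates. For this we need moment matching of high degree $q$ on every set of only $t$ features.

Let $h_\alpha$ denote the orthonormal Hermite polynomials. We use the hypercontractive bound $\mathbb Eh_\alpha^4\le9^{|\alpha|}$ under the standard Gaussian (Janson, 1997).

**Theorem 6.** *There are points $\xi_1,\dots,\xi_k\in\mathbb R^N$ and proportions $\pi_j=(1+o(1))/k$ such that:*

1. *$\|\xi_j\|_\infty\le3\sqrt L$ for all $j$, and $\|\xi_j-\xi_{j'}\|^2\ge N$ for $j\ne j'$;*
2. *$\sum_j\pi_jh_\alpha(\xi_j)=0$ whenever $0<|\alpha|\le q$ and $\alpha$ has at most $t$ nonzero entries.*

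*Proof.* Draw the points independently from $\mathcal N(0,I_N)$. Since $k,N\le p$ and $N\ge e^{\sqrt L}$, Gaussian and chi-square tail bounds give the first property with probability $1-o(1)$.

Let $\Phi$ be the vector of the polynomials in the second property, together with the constant $h_0$. Its length $D$ is at most $N^t2^{q+t}$, so $D^29^q\le k^{0.15}$. Put $\Sigma=k^{-1}\sum_j\Phi(\xi_j)\Phi(\xi_j)^\top$. Hypercontractivity gives
$$\mathbb E\|\Sigma-I\|_F^2\le k^{-0.85},\qquad\mathbb E\sum_j\|\Phi(\xi_j)\|^4\le k^{1.15}.$$
By Markov's inequality, with probability $1-o(1)$ we have $\|\Sigma-I\|\le k^{-0.4}$ and $\max_j\|\Phi(\xi_j)\|\le k^{0.3}$.

Let $e_0$ be the coordinate vector of $h_0$, and set $\pi_j=k^{-1}\Phi(\xi_j)^\top\Sigma^{-1}e_0$. Then $|k\pi_j-1|\le2k^{-0.1}$ and $\sum_j\pi_j\Phi(\xi_j)=e_0$. The last identity gives both $\sum_j\pi_j=1$ and the second property. ∎

The *advantage* of a test is its probability of answering "same" on a pair from the same component, minus that probability on a pair from different components. The test of Theorem 5 has advantage $1-o(1)$.

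**Theorem 7.** *Let $k\le p/2$ and $\Delta\ge1$, and suppose that $\log k\ge100(\sqrt{\log p}+\log\Delta)$. Put*
$$M=p^{t/8}=p^{\,\Omega\left(\frac{\log k}{\sqrt{\log p}+\log\Delta}\right)}.$$
*Consider any randomized algorithm that makes at most $M$ adaptive statistical queries of tolerance $1/M$ and outputs a test. There are a mixture (1) satisfying A1 and A2 with $K=2k$, and a valid oracle, for which the expected advantage is at most $3p^{-1/4}$. Every feature of this mixture has mean zero and variance one, and every $\sigma_l\in[1/2,1]$.*

*Proof.* Take the points and proportions of Theorem 6. Let
$$Q_j=\mathcal N(\sqrt\epsilon\,\xi_j,(1-\epsilon)I_N),\qquad Q=\sum_j\pi_jQ_j.$$
Fix $N$ disjoint sets of $B=\lfloor p/N\rfloor$ features. Let $S$ select one feature from each, independently and uniformly. Place $Q$ on the selected features and independent standard Gaussians on the rest. The result has the form (1), with the stated means, variances and noise levels. Its squared separation is at least $\epsilon N/(1-\epsilon)\ge\Delta^2$.

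In one variable, $h_n(x)=\mathbb E(x+\mathrm iZ)^n/\sqrt{n!}$, and $|\mathbb EZ^j|\le\sqrt{j!}$. Hence $|h_n(x)|\le(1+|x|)^n$. With $\rho=16L\epsilon$, it follows that
$$|\mathbb E_{Q_j}h_\alpha|=\epsilon^{|\alpha|/2}|h_\alpha(\xi_j)|\le\rho^{|\alpha|/2}.$$

Let $\mu$ be any mixture of the pair laws $Q_j\otimes Q_{j'}$, and let $\mu^S$ be its embedding. For a pair of multi-indices $a=(\alpha,\alpha')$, let $n(a)$ be the number of features on which either is nonzero, and let $Sa$ be the embedded index. The Hermite coefficients of $\mu$ satisfy $\mu_a^2\le\rho^{|a|}$.

Write $\mathbb E_0$ for expectation over a pair of independent standard Gaussian vectors. The likelihood ratio of $\mu^S$ to this law is bounded, so Parseval's identity gives, for every query $f$,
$$\mathbb E_{\mu^S}f-\mathbb E_0f=\sum_{a\ne0}\mu_a\hat f(Sa).\tag{9}$$

*Terms involving many features.* The index $Sa$ is uniform on a set of $B^{n(a)}$ indices, and these sets are disjoint for distinct $a$. Thus $\mathbb E_S\sum_aB^{n(a)}\hat f(Sa)^2\le1$. For every integer $s\ge0$, the Cauchy–Schwarz inequality gives
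$$\mathbb E_S\Big(\sum_{n(a)>s}\mu_a\hat f(Sa)\Big)^2\le\sum_{n(a)>s}\frac{\rho^{|a|}}{B^{n(a)}}\le\sum_{r>s}\Big(\frac NB\big((1-\rho)^{-2}-1\big)\Big)^r\le p^{-(s+1)/2}.\tag{10}$$
The last step uses $\rho=o(1)$ and $N\le p^{1/50}$.

*Terms involving few features.* Take $\mu=Q\otimes Q$. By Theorem 6, $\mu_a=0$ if $n(a)\le t$ and $0<|a|\le q$. For every $S$, we therefore have
$$\Big(\sum_{1\le n(a)\le t}\mu_a\hat f(Sa)\Big)^2\le(2\rho)^{q+1}\sum_{n(a)\le t}2^{-|a|}\le(2\rho)^{q+1}(4N)^t\le k^{-\sqrt L/100}\le p^{-t}.\tag{11}$$
Here we used $2\rho\le e^{-0.9\sqrt L}$, $q+1\ge(\log k)/50$ and $(4N)^t\le k$.

Combine (9), (11) and (10) with $s=t$. By Markov's inequality, $\mathbb E_0f$ is a valid answer to a fixed query $f$, except with probability at most $4M^2p^{-(t+1)/2}$ over $S$.

Let the oracle give this answer whenever it is valid. Fix the algorithm's random choices, and consider the run in which every answer is $\mathbb E_0f$. Its queries and its output $\psi_0$ do not depend on $S$. The actual run coincides with it, except with probability at most $4M^3p^{-(t+1)/2}\le4p^{-1/2}$.

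Finally, apply (9) and (10) with $f=\psi_0$ and $s=0$. Take $\mu$ to be first the law of a same-component pair, and then that of a different-component pair. The expected absolute advantage of $\psi_0$ is at most $2p^{-1/4}$. The algorithm's advantage, averaged over $S$ and its random choices, is thus at most $3p^{-1/4}$. Some fixed $S$ satisfies the same bound. ∎

The two bounds apply to the same computational model. When all $\sigma_l\in[1/2,1]$, Algorithm 1 may simply take $g_l=\sqrt L$. It then uses the data only to estimate expectations over pairs. Their integrands have second moments $p^{O(1)}$, so truncation turns them into bounded queries with polynomial overhead.

## 5 Discussion

Theorems 5 and 7 determine the statistical query cost of unknown feature weights, up to a constant in the exponent. For model (1) with $K=2k\le p$ and $\Delta\ge\log^9p$, this cost is polynomial in $p$ if and only if $\log k=O(\sqrt{\log p}+\log\Delta)$.

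The lower bound also bears on EWP. An iteration with power at most $-1$ uses $O(kp)$ averages of the form $\phi_j(x)x_l^a$, where $a\le2$ and the membership weight $\phi_j$ lies in $[0,k]$. After scaling, these are statistical queries. When $t\to\infty$, no entropy penalty, annealing schedule or scheme of data-independent restarts can therefore make EWP succeed on all these mixtures in polynomially many steps while tolerating inverse-polynomial errors in its averages. This worst-case statement does not conflict with the experiments of Chakraborty et al. (2020). It also does not cover uses of individual observations, such as seeding at data points.

Algorithm 1 has large constants and is not intended as a practical replacement for EWP. Its certificate relies on Gaussian noise with levels shared by all clusters. We have not optimized the separation $\log^9p$, and it remains open whether the same cost is attainable at separation of order $\sqrt{\log k}$.
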